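# Permutation-Invariant Embeddings Below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how faithfully a permutation-invariant feature map can represent the 2-Wasserstein distance between clouds of $n$ points in $\mathbb R^k$. Sorting one-dimensional projections achieves distortion $O(n^2)$, and for $k\ge2$ no embedding of that type does better than order $\sqrt n$. We show that this barrier can be broken: in every dimension, $n$-point clouds embed into Hilbert space with distortion $O(n^{1/4}\log n)$. The features are the square roots of two densities attached to a Gaussian corruption of the cloud, namely its unlabeled law and its intensity. A bias–variance calculation shows that one of the two separates any given pair of clouds. Iterated convex clustering then combines all noise levels at logarithmic cost, with no assumption on the diameter or spacing of the points. For weighted graphs on $n$ nodes, which carry the same symmetry group, we prove that every invariant embedding has distortion $\Omega(\sqrt n)$.

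## 1. Introduction

Point clouds, sets of tokens and the neighborhoods aggregated by a graph network are all unordered collections of vectors. A model for such data begins with a feature map that ignores the order. If distances between features are to be used for retrieval, clustering or kernel regression, the map should also preserve the matching distance

$$
\rho(X,Y)\doteq\min_{\pi\in S_n}\Big(\sum_{i=1}^n|x_i-y_{\pi(i)}|^2\Big)^{1/2},\qquad X,Y\in(\mathbb R^k)^n,
$$

which is $\sqrt n$ times the 2-Wasserstein distance between the empirical measures. A map $F$ into a Hilbert space has *distortion* at most $\beta/\alpha$ if

$$
\alpha\,\rho(X,Y)\le\|F(X)-F(Y)\|\le\beta\,\rho(X,Y)\quad\text{for all }X,Y.
$$

Let $c_2(n,k)$ be the infimum of the distortion over all such maps.

On the line, sorting is an isometry. For $k\ge2$, the standard construction projects the cloud onto many directions and sorts each projection. Dym et al. (2025) showed that this achieves distortion $O(n^2)$, the best bound on $c_2(n,k)$ that we know of in the literature. They also showed that every choice of directions incurs distortion $\Omega(\sqrt n)$.

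This leaves a basic question open: *Is a loss of $\sqrt n$ the price of permutation invariance, or only the price of sorting?*

We answer it by corrupting the cloud with Gaussian noise,

$$
z_i=x_i+\sigma\xi_i,\qquad \xi_i\sim\mathcal N(0,I_k)\ \text{independent},
$$

and forgetting the labels. The noise moves the labeled cloud by about $\sigma\sqrt{nk}$, which suggests that a factor $\sqrt n$ must be lost again. However, optimal transport supplies a test function whose gradient is small at the data points and whose Hessian is bounded. It produces a signal of order $\rho^2$, against second-order fluctuations of order $\sigma^2\sqrt n$. Noise as large as $\rho/n^{1/4}$ can therefore be tolerated, provided that its bias is accounted for.

Our results are as follows.

1. We construct two Lipschitz invariant features of the noisy cloud. Together they separate any two clouds by at least a constant times $\rho/(n^{1/4}\sqrt k)$, using a polynomial range of noise levels (Theorem 4.2).

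2. We turn this into a single embedding of the whole space and obtain $c_2(n,k)=O(n^{1/4}\log n)$, uniformly in $k$ (Theorem 5.2). The square-root barrier is thus not intrinsic to point clouds.

3. We prove that it is intrinsic to weighted graphs, where every invariant embedding has distortion $\Omega(\sqrt n)$ (Theorem 5.3).

We do not determine the exact growth of $c_2(n,k)$. Section 6 describes the remaining gap.

## 2. Relation to Prior Work

**Embeddings of multisets.** Sum pooling (Zaheer et al., 2017) can be injective, but with finitely many features it is not bi-Lipschitz (Amir et al., 2023). Balan, Haghani and Singh (2022) proved that sorted projections are bi-Lipschitz, and Dym et al. (2025) obtained the bounds quoted above. In the other direction, Andoni, Naor and Neiman (2018) showed that the square root of every finite metric embeds almost isometrically in the 2-Wasserstein space over $\mathbb R^3$. Accordingly, $c_2(n,k)$ is unbounded for $k\ge3$ (Cahill, Iverson and Mixon, 2024). The lower bounds that we know of for arbitrary embeddings grow no faster than a power of $\log n$.

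**Bi-Lipschitz invariant theory.** Cahill, Iverson and Mixon (2024) and Blum-Smith et al. (2025) study the distortion of general orbit spaces. The latter exhibit permutation quotients with unbounded distortion and ask how distortion scales with the group. The general bounds of Eriksson-Bique (2018) and Mixon and Qaddura (2022) are superexponential in $n$ for point clouds. Anderson (2026) compares quotients with different numbers of copies of a representation, which here concerns the dependence on $k$. Our graph lower bound combines the Fourier argument of Khot and Naor (2006) for quotients by codes with a parity gadget in the style of Cai, Fürer and Immerman (1992).

**Smoothing and transport.** Multiscale histograms embed the 1-Wasserstein distance into $\ell_1$ (Charikar, 2002; Indyk and Thaper, 2003), but that distance determines $\rho$ only up to a factor $\sqrt n$. Square roots of densities were used as features of sets by Kondor and Jebara (2003). Square roots of Gaussians at several scales were used to embed flat tori by Agarwal, Regev and Tang (2020). Our test function comes from classical convex analysis, and the inequality it witnesses is the known comparison between the Wasserstein and Zolotarev distances (Bołbotowski and Bouchitté, 2025).

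**Convex clustering.** To separate scales we use sum-of-norms clustering (Pelckmans et al., 2005; Hocking et al., 2011). We iterate it with geometrically varying penalties, in the spirit of the hierarchical decompositions of Tadmor, Nezzar and Vese (2004).

Relative to this work, the new ingredients are (i) a dichotomy between the law and the intensity of a noisy cloud, which gives the exponent $1/4$, and (ii) an equivariant multiscale decomposition whose cost does not grow with the number of scales present in the cloud.

## 3. Setup

Throughout, $n\ge2$ and $k\ge1$, and $c,C>0$ denote absolute constants. We write $\|X\|^2=\sum_i|x_i|^2$ and $(\pi X)_i=x_{\pi(i)}$. Two clouds are *aligned* if $\|X-Y\|=\rho(X,Y)$. Any pair can be aligned by relabeling $Y$. Appendix A lists the standard facts that we use.

Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I_k)$.

**Definition 3.1 (Law and intensity features).** The density of the noisy cloud in random order, and its intensity, are

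$$
p_{X,\sigma}(z_1,\dots,z_n)\doteq\frac1{n!}\sum_{\pi\in S_n}\prod_{i=1}^n\gamma_\sigma(z_i-x_{\pi(i)}),
\qquad
\mu_{X,\sigma}(z)\doteq\sum_{i=1}^n\gamma_\sigma(z-x_i).
$$

The corresponding features are

$$
A_\sigma(X)\doteq\sigma\sqrt{p_{X,\sigma}}\in L^2(\mathbb R^{nk}),
\qquad
B_\sigma(X)\doteq\sigma\sqrt{\mu_{X,\sigma}}\in L^2(\mathbb R^k).
$$

Both are invariant under relabeling. When the pair $X,Y$ is clear, we write

$$
a(\sigma)\doteq\|A_\sigma(X)-A_\sigma(Y)\|,\qquad b(\sigma)\doteq\|B_\sigma(X)-B_\sigma(Y)\|.
$$

**Lemma 3.2.** For every $\sigma>0$, both $a(\sigma)$ and $b(\sigma)$ are at most $\rho(X,Y)/2$.

*Proof.* Align the clouds. In any dimension,

$$
\big\|\sqrt{\gamma_\sigma(\cdot-x)}-\sqrt{\gamma_\sigma(\cdot-y)}\big\|^2=2-2e^{-|x-y|^2/(8\sigma^2)}\le\frac{|x-y|^2}{4\sigma^2}.
$$

The reverse triangle inequality gives $(\sqrt{\sum f_s}-\sqrt{\sum g_s})^2\le\sum(\sqrt{f_s}-\sqrt{g_s})^2$ for nonnegative numbers. Apply this pointwise to the sums defining $p$ and $\mu$, and integrate. ∎

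## 4. Separating One Pair of Clouds

We first express the matching distance through a smooth linear statistic. We then follow the mean and variance of that statistic as noise is added.

### 4.1 A Smooth Test Function

**Lemma 4.1.** Let $X,Y$ be aligned, with $\rho=\rho(X,Y)$. There is a function $\varphi:\mathbb R^k\to\mathbb R$ with 1-Lipschitz gradient such that

$$
\sum_i\big(\varphi(y_i)-\varphi(x_i)\big)\ge\frac{\rho^2}4,
\qquad
\max\big(|\nabla\varphi(x_i)|,|\nabla\varphi(y_i)|\big)\le|x_i-y_i|\quad\text{for all }i.
\tag{1}
$$

*Proof.* The pairs $(x_i,y_i)$ are cyclically monotone, so there is a closed proper convex function $u$ with $y_i\in\partial u(x_i)$. Equivalently, $\operatorname{prox}_u(x_i+y_i)=x_i$. Let $e_u$ be the Moreau envelope of $u$, and set $\varphi(w)=\frac12e_u(2w)-\frac12|w|^2$. Then

$$
\nabla\varphi(w)=w-\operatorname{prox}_u(2w)=\tfrac12(\mathrm{Id}-2\operatorname{prox}_u)(2w),
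$$

which is 1-Lipschitz. At the midpoint $w_i=(x_i+y_i)/2$ it equals $v_i=(y_i-x_i)/2$. Both endpoints are at distance $|v_i|$ from $w_i$, which gives the gradient bound. Finally,

$$
\varphi(y_i)-\varphi(x_i)=\int_{-1}^1\langle\nabla\varphi(w_i+tv_i),v_i\rangle\,dt\ge|v_i|^2\int_{-1}^1(1-|t|)\,dt=|v_i|^2.
$$

Summing over $i$ completes the proof. ∎

### 4.2 Bias and Variance

If the statistic $\sum_i\varphi(z_i)$ keeps its signal under noise, it distinguishes the two laws. If it loses its signal, the two clouds must have been biased differently, and this forces their intensities apart.

**Theorem 4.2 (Separation).** For all clouds with $\rho=\rho(X,Y)>0$,

$$
\int_{\rho/(64k\sqrt n)}^{\rho}\big(a(\sigma)^2+b(\sigma)^2\big)\frac{d\sigma}\sigma\ \ge\ 2^{-14}\,\frac{\rho^2}{k\sqrt n}.
\tag{2}
$$

*Proof.* Align the clouds and take $\varphi$ from Lemma 4.1. Define

$$
T(Z)=\sum_i\varphi(z_i),\qquad g(\sigma)=\mathbb E\,T(Y+\sigma\Xi)-\mathbb E\,T(X+\sigma\Xi),
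$$

where $\Xi=(\xi_1,\dots,\xi_n)$. Then $g(0)\ge\rho^2/4$.

*Bias.* Stein's identity gives $g'(\sigma)=\sigma\int\Delta\varphi\,(\mu_{Y,\sigma}-\mu_{X,\sigma})$. We have $|\Delta\varphi|\le k$ almost everywhere, and each intensity has mass $n$. By Cauchy–Schwarz,

$$
|g'(\sigma)|\le\sigma k\,\|\mu_{Y,\sigma}-\mu_{X,\sigma}\|_{L^1}\le2k\sqrt n\,b(\sigma).
\tag{3}
$$

*Variance.* By the Gaussian Poincaré inequality and (1), the variance of $T$ under either noisy law is at most

$$
\sigma^2\sum_i\mathbb E\big(|x_i-y_i|+\sigma|\xi_i|\big)^2\le V\doteq\sigma^2\big(\rho+\sigma\sqrt{nk}\big)^2.
$$

Since $T$ is symmetric, random reordering does not change its law. Write $p=p_{X,\sigma}$ and $q=p_{Y,\sigma}$, and let $t_0$ be the average of the two means of $T$. Then

$$
|g(\sigma)|=\Big|\int(T-t_0)(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)\Big|\le\frac{a(\sigma)}\sigma\sqrt{4V+g(\sigma)^2}.
$$

Consequently,

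$$
a(\sigma)\le\sigma/2\quad\Longrightarrow\quad|g(\sigma)|\le2\sigma\big(\rho+\sigma\sqrt{nk}\big).
\tag{4}
$$

*The two cases.* Put

$$
\sigma_1=\frac{\rho}{32\,n^{1/4}\sqrt k},\qquad\sigma_0=\frac\rho{64k\sqrt n}\le\frac{\sigma_1}2.
$$

If $a(\sigma)>\sigma/2$ throughout $[\sigma_1/2,\sigma_1]$, this interval contributes at least $3\sigma_1^2/32$ to the integral, which proves (2).

Otherwise (4) gives $|g(\sigma)|\le\rho^2/8$ for some $\sigma\le\sigma_1$. By (3), $\int_0^{\sigma_1}b\ge\rho^2/(16k\sqrt n)$. By Lemma 3.2, the interval $[0,\sigma_0]$ accounts for at most $\rho^2/(128k\sqrt n)$ of this. Hence

$$
\Big(\frac{\rho^2}{32k\sqrt n}\Big)^2\le\Big(\int_{\sigma_0}^{\sigma_1}b(\sigma)\,d\sigma\Big)^2\le\frac{\sigma_1^2}2\int_{\sigma_0}^{\sigma_1}b(\sigma)^2\frac{d\sigma}\sigma.
$$

The last integral is therefore at least $2\rho^2/(k\sqrt n)$. ∎

## 5. Distortion Bounds

The noise levels in Theorem 4.2 depend on the pair. An embedding has to serve all pairs at once.

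### 5.1 Bounded Aspect Ratio

When the range of distances is limited, we can simply keep every relevant noise level.

**Proposition 5.1.** A family of clouds whose nonzero mutual distances lie in $[r,Rr]$ embeds into Hilbert space with distortion at most $Cn^{1/4}\sqrt{k\log(nkR)}$.

*Proof.* Map $X$ to the function $\sigma\mapsto(A_\sigma(X),B_\sigma(X))$ on $[r/(64k\sqrt n),Rr]$, with the measure $d\sigma/\sigma$. By Lemma 3.2 the squared Lipschitz constant is at most $\frac12\log(64k\sqrt nR)$. Theorem 4.2 gives the lower bound. ∎

### 5.2 Arbitrary Clouds

**Theorem 5.2 (Point clouds).** For all $n\ge2$ and $k\ge1$,

$$
c_2(n,k)\le C\,n^{1/4}\sqrt{\min(k,\log n)\,\log n}.
$$

In particular, $c_2(n,k)\le Cn^{1/4}\log n$ in every dimension.

The difficulty is that one cloud can have structure at $n-1$ widely separated scales. Keeping a copy of the features for each of them could cost a factor $\sqrt n$. We avoid this by writing a centered cloud as a sum of details $D^j(X)$, one for each scale, which satisfy

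$$
\sum_{j\in\mathbb Z}\|D^j(X)-D^j(Y)\|^2\le\|X-Y\|^2.
$$

The details are the displacements produced by successive rounds of convex clustering. We apply the features to clouds built from a few consecutive details.

Such a cloud no longer records where a point lies at larger scales. However, points in different clusters always receive well-separated displacements. The details therefore also act as cluster labels, and they force the matchings at different scales to agree. Appendix B gives the proof.

### 5.3 Graphs

A weighted graph on $n$ nodes is a symmetric $n\times n$ matrix, with node weights on the diagonal. The distance between two graphs is $\min_P\|G-PG'P^{\top}\|_F$, over permutation matrices $P$.

**Theorem 5.3 (Graphs).** Every relabeling-invariant map from weighted graphs on $n$ nodes into a Hilbert space has distortion at least $c\sqrt n$.

The proof, in Appendix C, realizes the quotient of a Hamming cube by a linear code inside the space of graphs. It follows that Theorem 5.2 cannot be deduced from any bound that depends only on the group $S_n$.

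## 6. Discussion

**Sorting and smoothing.** For $k\ge2$, Theorem 5.2 and the lower bound of Dym et al. (2025) show that sorted projections are suboptimal by a factor of at least order $n^{1/4}/\log n$, however many directions are used. Like sorting, our map is fixed before any data are seen. Its squared distance is a conditionally negative definite approximation of $\rho^2$, so it yields positive definite Gaussian kernels on point clouds at every bandwidth.

**Sets and graphs.** Theorems 5.2 and 5.3 separate two common permutation symmetries by a polynomial factor. Matching clouds is a linear program, and its dual produces the single test function of Lemma 4.1. Matching graphs can encode parity constraints, which make all nonconstant low-degree statistics of the encoded bits useless.

**Limitations and open directions.** We have no matching lower bound for point clouds. The growth of $c_2(n,k)$ could be as slow as a power of $\log n$, and it is open whether it is $n^{o(1)}$. Our features are also infinite-dimensional, and evaluating $p_{X,\sigma}$ requires a permanent. Achieving distortion $o(\sqrt n)$ with an efficiently computable finite-dimensional map is a natural next problem.

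## Appendix A. Standard Facts

**Proximal maps** (Bauschke and Combettes, 2017). Let $u$ be closed, proper and convex on a Euclidean space. Its Moreau envelope is $e_u(z)=\min_x\{u(x)+\frac12|z-x|^2\}$, and the minimizer is $\operatorname{prox}_u(z)$. We have $x=\operatorname{prox}_u(z)$ if and only if $z-x\in\partial u(x)$, and $\nabla e_u=\mathrm{Id}-\operatorname{prox}_u$. If $x,x'$ are the proximal points of $z,z'$, then

$$
|x-x'|^2+|(z-x)-(z'-x')|^2\le|z-z'|^2.
\tag{5}
$$

Equivalently, $\mathrm{Id}-2\operatorname{prox}_u$ is 1-Lipschitz.

**Cyclical monotonicity** (Rockafellar, 1966). If $\sum_i\langle x_i,y_i\rangle\ge\sum_i\langle x_i,y_{\pi(i)}\rangle$ for all $\pi\in S_n$, then some closed proper convex $u$ satisfies $y_i\in\partial u(x_i)$ for every $i$.

**Gaussian identities.** Let $\xi$ be standard Gaussian. If $\nabla\varphi$ is Lipschitz, the Poincaré inequality and Stein's identity give

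$$
\operatorname{Var}\varphi(x+\sigma\xi)\le\sigma^2\,\mathbb E|\nabla\varphi(x+\sigma\xi)|^2,
\qquad
\frac d{d\sigma}\mathbb E\,\varphi(x+\sigma\xi)=\sigma\,\mathbb E\,\Delta\varphi(x+\sigma\xi).
$$

If $h$ is bounded and measurable, differentiating the Gaussian density gives

$$
\big|\nabla_x\mathbb E\,h(x+\sigma\xi)\big|=\frac1\sigma\big|\mathbb E[h(x+\sigma\xi)\,\xi]\big|\le\frac1\sigma\big(\mathbb E\,h(x+\sigma\xi)^2\big)^{1/2}.
\tag{6}
$$

## Appendix B. Proof of Theorem 5.2

Let $\bar x$ denote the mean of $X$. Then

$$
\rho(X,Y)^2=n|\bar x-\bar y|^2+\rho(X-\bar x,Y-\bar y)^2.
$$

We include $\sqrt n\,\bar x$ as a feature, so it remains to embed centered clouds. Sections B.1–B.4 concern such clouds.

### B.1 One Round of Clustering

For $\lambda>0$, define

$$
\mathcal C_\lambda(X)\doteq\operatorname*{argmin}_{U\in(\mathbb R^k)^n}\ \frac12\|U-X\|^2+\lambda\sum_{i<l}|u_i-u_l|.
$$

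This proximal map commutes with relabeling. With $U=\mathcal C_\lambda(X)$, the optimality conditions are

$$
d_i\doteq x_i-u_i=\lambda\sum_{l\ne i}e_{il},\qquad e_{il}=-e_{li}\in\partial|\cdot|(u_i-u_l).
\tag{7}
$$

Thus $|e_{il}|\le1$, and $e_{il}=(u_i-u_l)/|u_i-u_l|$ when $u_i\ne u_l$. In particular, $\|X-U\|\le n^{3/2}\lambda$, and $U$ is centered.

**Lemma B.1 (Displacements label clusters).** If $u_i\ne u_l$, then

$$
|d_i-d_l|\ge2\lambda\qquad\text{and}\qquad|x_i-x_l|\ge|u_i-u_l|+2\lambda.
$$

*Proof.* By (7), $d_i-d_l=2\lambda e_{il}+\lambda\sum_{m\ne i,l}(e_{im}-e_{lm})$. The subdifferential of the norm is monotone, so $\langle e_{im}-e_{lm},u_i-u_l\rangle\ge0$. Hence $\langle d_i-d_l,e_{il}\rangle\ge2\lambda$, which gives the first claim. Adding $\langle u_i-u_l,e_{il}\rangle=|u_i-u_l|$ gives the second. ∎

It follows that pairwise distances never increase, and that points within distance $2\lambda$ of each other merge.

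### B.2 The Embedding

Set $K=10^4n^2k$ and $\lambda_j=K^j$ for $j\in\mathbb Z$. Define

$$
X^j\doteq\lim_{m\to-\infty}\mathcal C_{\lambda_{j-1}}\circ\cdots\circ\mathcal C_{\lambda_m}(X),
\qquad
D^j(X)\doteq X^j-X^{j+1}.
$$

The limit exists because the maps are 1-Lipschitz and their displacements are summable. We have

$$
X^{j+1}=\mathcal C_{\lambda_j}(X^j),\qquad\|X-X^j\|\le2n^{3/2}\lambda_{j-1}.
\tag{8}
$$

For two clouds, write $R^j=X^j-Y^j$ and $E^j=D^j(X)-D^j(Y)$. By (5), $\|R^{j+1}\|^2+\|E^j\|^2\le\|R^j\|^2$. Telescoping gives

$$
\|R^j\|\le\|X-Y\|,\qquad\sum_j\|E^j\|^2\le\|X-Y\|^2.
\tag{9}
$$

Form a cloud of $n$ points in $\mathbb R^{3k}$ by concatenating three blocks at each point:

$$
W_j(X)\doteq\big(D^{j-1}(X),\ D^j(X),\ X^{j-3}-X^j\big).
$$

The third block is a sum of three details, so (9) implies

$$
\|W_j(X)-W_j(Y)\|\le2\|X-Y\|,\qquad\sum_j\|W_j(X)-W_j(Y)\|^2\le11\|X-Y\|^2.
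\tag{10}
$$

Write $\Psi_\sigma=(A_\sigma,B_\sigma)$ for the features in dimension $3k$. Our embedding is

$$
F(X)\doteq\Big(\Psi_\sigma(W_j(X))-\Psi_\sigma(0)\Big)_{j\in\mathbb Z,\ \sigma\in[\lambda_{j-4},\lambda_{j-1}]},
$$

with counting measure in $j$ and the measure $d\sigma/\sigma$ in $\sigma$. It is invariant under relabeling. Lemma 3.2 and (10), applied to an aligned pair, give

$$
\|F(X)-F(Y)\|^2\le17\log K\cdot\rho(X,Y)^2.
\tag{11}
$$

Taking $Y=0$ shows that $F(X)$ is square-integrable.

For the lower bound, fix an aligned pair with $\rho=\rho(X,Y)>0$, and choose $J$ so that

$$
\lambda_{J-3}<\rho\le\lambda_{J-2}.
$$

We distinguish two cases according to the size of $R^J$.

### B.3 Differences Within Clusters

**Lemma B.2.** If $\|R^J\|\le\rho/4$, then $\|F(X)-F(Y)\|^2\ge c\rho^2/(k\sqrt n)$.

*Proof.* Let $\rho'=\rho(W_J(X),W_J(Y))$. By (10), $\rho'\le2\rho$. We claim that $\rho'\ge\rho/4$.

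Suppose instead that $\|W_J(X)-\pi W_J(Y)\|<\rho/4$ for some $\pi$. The first block and (9) give

$$
\big|D^{J-1}(Y)_{\pi(i)}-D^{J-1}(Y)_i\big|<\rho/4+\rho<2\lambda_{J-1}\quad\text{for every }i.
$$

Lemma B.1 then implies $\pi Y^J=Y^J$. Therefore

$$
X-\pi Y=(X-X^{J-3})-\pi(Y-Y^{J-3})+\big[(X^{J-3}-X^J)-\pi(Y^{J-3}-Y^J)\big]+R^J.
$$

Bound the first two terms by (8) and the bracket by the third block of $W_J$. This gives

$$
\|X-\pi Y\|\le4n^{3/2}\rho/K+\rho/4+\rho/4<\rho,
$$

which contradicts the definition of $\rho$.

Thus $\rho'\in[\rho/4,2\rho]$. Since $K\ge768k\sqrt n$, the interval $[\rho'/(192k\sqrt n),\rho']$ lies inside $[\lambda_{J-4},\lambda_{J-1}]$. Theorem 4.2 in dimension $3k$, applied to $W_J(X)$ and $W_J(Y)$, proves the lemma. ∎

### B.4 Displacements of Whole Clusters

If $R^J$ is large, the difference may be spread over many scales above $\rho$. The next lemma shows that the details retain a constant fraction of it.

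**Lemma B.3.** There is a set $I$ of at most $3n$ integers, all at least $J$, such that

$$
\|R^J\|\le\sqrt3\,\Big(\sum_{j\in I}\|E^j\|^2\Big)^{1/2}+\frac{4n^2}K\rho.
$$

*Proof.* Partition the indices according to which points of $X^t$ coincide. Let $\Pi_t$ be the orthogonal projection on $(\mathbb R^k)^n$ that averages over each class. The partitions coarsen as $t$ grows and eventually have one class. Hence the $Q_t\doteq\Pi_t-\Pi_{t+1}$ are mutually orthogonal projections, and at most $n-1$ of them are nonzero.

Let $t\ge J-1$. If $x_i^t=x_l^t$, then $|y_i^t-y_l^t|\le2\rho\le2\lambda_t$, so $y_i^{t+1}=y_l^{t+1}$. Thus $R^{t+1}$ lies in the range of $\Pi_t$. Applying this at $t+1$ also gives $Q_tR^{t+2}=0$. As $R^J$ is centered, we obtain

$$
R^J=\sum_{t\ge J-1}Q_tR^J,\qquad Q_tR^J=\sum_{j=J}^{t+1}Q_tE^j.
\tag{12}
$$

We next bound the terms with $J\le j\le t-2$. Let $S$ be a class of $X^t$, and take $i\in S$ and $l\notin S$. By Lemma B.1,

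$$
|x_i^{j+1}-x_l^{j+1}|\ge|x_i^{t-1}-x_l^{t-1}|>2\lambda_{t-1}.
$$

The vector $y_i^{j+1}-y_l^{j+1}$ differs from $x_i^{j+1}-x_l^{j+1}$ by at most $2\rho$. It is therefore nonzero, and the two corresponding unit vectors differ by at most $2\rho/\lambda_{t-1}$.

When (7) is summed over $i\in S$, the terms with both indices in $S$ cancel, for $X$ and for $Y$ alike. The average of $E^j$ over $S$ thus has norm at most $2n\rho\lambda_j/\lambda_{t-1}$. Hence

$$
\sum_{j=J}^{t-2}\|Q_tE^j\|\le\sum_{j=J}^{t-2}\|\Pi_tE^j\|\le\sum_{j\le t-2}2n^{3/2}\rho K^{j-t+1}\le\frac{4n^{3/2}}K\rho.
$$

Let $I$ consist of the $j\ge J$ such that $|j-t|\le1$ for some $t$ with $Q_t\ne0$. By (12), orthogonality and Minkowski's inequality,

$$
\|R^J\|\le\Big(3\sum_t\sum_{j\in I}\|Q_tE^j\|^2\Big)^{1/2}+\sqrt n\cdot\frac{4n^{3/2}}K\rho.
$$

Finally, $\sum_t\|Q_tE^j\|^2\le\|E^j\|^2$. ∎

The intensity feature detects each of these details, up to a negligible error.

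**Lemma B.4.** For $j\ge J$ and $\sigma\in[\lambda_{j-2},2\lambda_{j-2}]$,

$$
\|E^j\|\le6\,\big\|B_\sigma(W_j(X))-B_\sigma(W_j(Y))\big\|+\frac{64\sqrt{nk}}K\rho.
$$

*Proof.* Write the points of $W_j(X)$ and $W_j(Y)$ as $w_i=(\ell_i,d_i,\cdot)$ and $w_i'=(\ell_i',d_i',\cdot)$. Put

$$
\delta_i=d_i'-d_i,\qquad\eta=\|E^j\|=\Big(\sum_i|\delta_i|^2\Big)^{1/2},\qquad\lambda=\lambda_{j-1}.
$$

We may assume $\eta>0$. By (9), both $|\ell_i-\ell_i'|$ and $|\delta_i|$ are at most $\rho$, and $\rho\le\sigma$.

If $|\ell_i-\ell_l|\le\lambda$, then $|\ell_i'-\ell_l'|<2\lambda$. Lemma B.1 gives $x_i^j=x_l^j$ and $y_i^j=y_l^j$. Equal points remain equal in the next round, so $d_i=d_l$ and $\delta_i=\delta_l$.

For $z=(z^{(1)},z^{(2)},z^{(3)})\in\mathbb R^{3k}$, define

$$
\theta_i(z)=|\delta_i|\operatorname{sgn}\langle\delta_i,z^{(2)}-d_i\rangle.
$$

Let $\theta(z)=\theta_i(z)$ if $|z^{(1)}-\ell_i|\le\lambda/2$ for some $i$, and let $\theta(z)=0$ otherwise. The previous paragraph shows that $\theta$ is well defined. Also, $|\theta|\le\eta$.

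Let $w$ lie on the segment $[w_i,w_i']$. Then $\theta(w+\sigma\xi)=\theta_i(w+\sigma\xi)$ unless $\sigma|\xi^{(1)}|>\lambda/4$. By Markov's inequality this event has probability at most $\varepsilon^2$, where $\varepsilon=8\sqrt k/K$. Let $\mu,\mu'$ be the intensities of the two clouds at noise level $\sigma$. It follows that

$$
\max\Big(\int\theta^2\mu,\int\theta^2\mu'\Big)\le\eta^2+n\varepsilon^2\eta^2\le2\eta^2.
\tag{13}
$$

With $\Phi$ the standard normal distribution function, $|\delta_i|\le\sigma$ gives

$$
\mathbb E\,\theta_i(w_i'+\sigma\xi)-\mathbb E\,\theta_i(w_i+\sigma\xi)=|\delta_i|\big(2\Phi(|\delta_i|/\sigma)-1\big)\ge\frac{|\delta_i|^2}{2\sigma}.
$$

Apply (6) to $\theta-\theta_i$ along the segment. Replacing $\theta_i$ by $\theta$ changes the left side by at most $2\varepsilon\eta|w_i-w_i'|/\sigma$. By (10), $\sum_i|w_i-w_i'|\le2\sqrt n\rho$. Summing over $i$, and then using Cauchy–Schwarz with (13), we obtain

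$$
\frac{\eta^2}{2\sigma}-\frac{4\varepsilon\sqrt n\,\rho\eta}\sigma\le\int\theta\,(\mu'-\mu)\le2\sqrt2\,\eta\,\|\sqrt{\mu'}-\sqrt\mu\|.
$$

Multiplying by $2\sigma/\eta$ proves the lemma. ∎

Now suppose that $\|R^J\|>\rho/4$. Lemma B.3 gives $(\sum_{j\in I}\|E^j\|^2)^{1/2}\ge\rho/14$. Let $b_j$ be the infimum of $\|B_\sigma(W_j(X))-B_\sigma(W_j(Y))\|$ over $\sigma\in[\lambda_{j-2},2\lambda_{j-2}]$. By Lemma B.4,

$$
6\Big(\sum_{j\in I}b_j^2\Big)^{1/2}\ge\frac\rho{14}-\sqrt{3n}\,\frac{64\sqrt{nk}}K\rho\ge\frac\rho{16}.
$$

Each of these intervals has measure $\log2$ and is included in the definition of $F$. Therefore

$$
\|F(X)-F(Y)\|^2\ge c\rho^2\qquad\text{whenever }\|R^J\|>\rho/4.
\tag{14}
$$

### B.5 Removing the Dimension

Combine (11), Lemma B.2 and (14), and restore the mean as a feature. This gives a map $F_k$ on all of $(\mathbb R^k)^n$, with $F_k(0)=0$, such that

$$
\frac c{k\sqrt n}\,\rho(X,Y)^2\le\|F_k(X)-F_k(Y)\|^2\le C\log(nk)\,\rho(X,Y)^2.
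\tag{15}
$$

This proves the theorem when $k\le k_0\doteq\lceil4\log(2n^2)\rceil$.

For larger $k$ we average over random projections, as in Johnson and Lindenstrauss (1984). Let $\Gamma$ be a $k_0\times k$ matrix with independent $\mathcal N(0,1/k_0)$ entries. Send $X$ to the square-integrable function $\Gamma\mapsto F_{k_0}(\Gamma X)$, where $\Gamma$ acts on each point.

For an aligned pair, $\mathbb E\,\rho(\Gamma X,\Gamma Y)^2\le\mathbb E\|\Gamma X-\Gamma Y\|^2=\rho(X,Y)^2$. Conversely, the chi-squared lower tail gives $\mathbb P(|\Gamma v|<|v|/2)\le e^{-k_0/4}$ for each $v$. A union bound over the $n^2$ vectors $x_i-y_l$ shows that $\rho(\Gamma X,\Gamma Y)\ge\rho(X,Y)/2$ with probability at least $1/2$.

Taking expectations in (15), the new map has squared distortion at most $Ck_0\sqrt n\log(nk_0)=O(\sqrt n\log^2n)$. ∎

## Appendix C. Proof of Theorem 5.3

Let $r=\lfloor n/258\rfloor$ and $q=16r$. Distortion is always at least one, so we may assume $r\ge2100$.

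**A sparse code.** Draw indices $i(j,t)\in[r]$ independently and uniformly, for $j\in[q]$ and $t\in[4]$. Define $H:\mathbb F_2^r\to\mathbb F_2^q$ by $(Hu)_j=\sum_tu_{i(j,t)}$.

If $s$ given rows of $H$ sum to zero, their $4s$ indices can be split into equal pairs. This has probability at most $(4s-1)!!\,r^{-2s}\le(4s/r)^{2s}$. Moreover,

$$
\sum_{1\le s\le r/2100}\binom qs\Big(\frac{4s}r\Big)^{2s}\le\sum_{1\le s\le r/2100}\Big(\frac{256es}r\Big)^s\le\sum_{s\ge1}3^{-s}<1.
$$

We can therefore fix $H$ so that no nonempty set of at most $r/2100$ rows sums to zero.

**The graphs.** For each $i\in[r]$, take a class of two nodes $(i,b)$ with $b\in\mathbb F_2$. For each $j\in[q]$, take a class of sixteen nodes $[j,a]$ with $a\in\mathbb F_2^4$. Add singleton classes until there are $n$ nodes.

Let $N$ be the weighted graph that assigns a different integer node weight to each class and joins $[j,a]$ to $(i,b)$ with weight

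$$
\sum_{t=1}^42^t\,\mathbf 1\{i(j,t)=i,\ a_t=b\}.
$$

An automorphism of $N$ preserves each class, so it sends $(i,b)$ to $(i,b+u_i)$ for some $u\in\mathbb F_2^r$. The binary digits of the edge weights then force it to send $[j,a]$ to $[j,(a_t+u_{i(j,t)})_t]$. Conversely, every $u$ defines an automorphism in this way.

For $v\in\mathbb F_2^q$, let $D_v$ be the diagonal matrix with entry $(v_j+\sum_ta_t)\bmod2$ at $[j,a]$ and zeros elsewhere. Put $G_v=3\sqrt n\,N+D_v$.

When we compare $G_v$ with $G_{v'}$, an automorphism of $N$ costs at most $\sqrt n$, and any other permutation costs at least $2\sqrt n$. Writing $|\cdot|_0$ for Hamming weight, we conclude that

$$
\operatorname{dist}(G_v,G_{v'})^2=16\min_u|v+v'+Hu|_0.
\tag{16}
$$

Let $v,v'$ be independent and uniform. By Hoeffding's inequality and a union bound, the minimum in (16) is at most $q/4$ with probability at most $2^re^{-q/8}\le1/2$. Hence $\mathbb E\operatorname{dist}(G_v,G_{v'})^2\ge2q$.

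**The Fourier bound.** Let $F$ be invariant, with lower and upper Lipschitz constants $\alpha$ and $\beta$, and set $f(v)=F(G_v)$. Then $f(v+Hu)=f(v)$ for all $u$. The Walsh coefficient $\hat f(S)$ therefore vanishes unless the rows of $H$ indexed by $S$ sum to zero. In particular, it vanishes when $0<|S|\le r/2100$.

Let $e_1,\dots,e_q$ be the standard basis of $\mathbb F_2^q$. By (16) and Parseval's identity,

$$
\begin{aligned}
16q\beta^2&\ge\sum_{j=1}^q\mathbb E\|f(v+e_j)-f(v)\|^2=4\sum_S|S|\,\|\hat f(S)\|^2\\
&\ge\frac r{1050}\,\mathbb E\|f(v)-f(v')\|^2\ge\frac r{1050}\cdot2q\alpha^2.
\end{aligned}
$$

Thus $\beta/\alpha\ge\sqrt{r/8400}\ge c\sqrt n$. ∎
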